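# Distributed Model-Based Diffusion with Hard Constraints: A Temperature Threshold for Joint Stationarity under Bounded Delay

Claude

*Autonomous unpublished manuscript*

*In Distributed Model-Based Diffusion (DMBD), each agent samples its own plan against frozen, possibly outdated, plans of its peers. The existing convergence analysis needs weak coupling and smoothness at the optimum, which excludes an active collision constraint. We treat that case for smooth nonconvex costs and constraints, assuming that on a bounded sublevel set each agent can move its nearly active constraints independently. The outcome depends on the ratio of the temperature $\lambda$ to the sampling noise $\sigma$. For $\lambda\ll\sigma\ll\sqrt\lambda$, with a damped step, repeated geometric noise sweeps and a strictly feasible start, finite-sample DMBD acts as an asynchronous interior-point method, although it only rejects colliding samples. For any coupling strength and delay bound $\tau$, suitable parameters keep it feasible and make its average joint KKT residual arbitrarily small, with high probability. Under strict complementarity, residual $\varepsilon$ takes $\tilde O((\tau+1)\varepsilon^{-7})$ steps of polynomially many samples. For $\sigma\ll\lambda$, feasible fixed points of the infinite-sample update accumulate only at equilibria where the most agile agents in each conflict do all the yielding. On a two-agent quadratic program, the infinite-sample limit approaches the optimum as $\sigma\to0$ if and only if $\lambda/\sigma\to0$.*

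## 1 Introduction

Robots that share a workspace interact through constraints, and a good joint plan usually makes some of them tight. Distributed Model-Based Diffusion (DMBD) [1,2] is a planner for such teams. Each agent perturbs its own controls, averages the perturbations with weights $e^{-\text{cost}/\lambda}$, and transmits the result. Golembeski et al. [2] prove contraction to a noise floor under bounded delay, provided that coupling is weak and the cost is smooth and convex near a unique optimum.

A tight shared constraint is a real obstacle to such an analysis. Best responses then typically have a continuum of fixed points, one for each way of dividing the avoidance maneuver. A division is stationary for the team only if all participants put the same multiplier on the constraint. DMBD exchanges no multipliers, so it is unclear whether it solves the team's problem at all.

We show that it can, for the following reason. When $\lambda\ll\sigma$, an agent pressing on a constraint with multiplier $\mu$ settles at clearance about $\lambda/\mu$, whatever its control authority. All participants see the same clearance, so their multipliers must agree. When $\sigma\ll\lambda$, the clearance is set by the agent whose samples reach farthest, and the others stop feeling the constraint. Our contributions are:

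- A finite-sample proof that damped DMBD stays feasible and reaches approximate KKT points of the joint nonconvex problem, for any coupling strength and bounded delay (Theorem 3.6, Corollary 3.6.1). It assumes smooth data, a strictly feasible start and agentwise independent constraints. The rate is polynomial under strict complementarity. For fixed per-agent problem constants, each agent's sample count grows only polylogarithmically with team size.
- A necessary condition on limits of infinite-sample fixed points when $\sigma\ll\lambda$, the regime reached by annealing the noise at fixed temperature (Theorem 4.1). Under the same independence, it rules out every KKT point with a positive multiplier shared by agents of unequal authority.
- Exactly solved infinite-sample examples showing that the threshold $\lambda/\sigma\to0$ is sharp and that ordinary joint independence of the constraints is not enough (Propositions 4.2 and 4.3).

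## 2 Background and Related Work

Agent $m\in[1..M]$ controls a block $x_m\in\mathbb R^{d_m}$, with $d_m\le d$. Given continuous functions $f$ and $g_c$, the team minimizes

$$J(x)=\begin{cases}f(x)&\text{if } g_c(x)\ge0\text{ for all }c,\\+\infty&\text{otherwise.}\end{cases}$$

We call $g_c(x)$ a *slack*. Constraint $c$ depends on a nonempty set $\mathcal A_c$ of agents, and $\mathcal C_m=\{c:m\in\mathcal A_c\}$. A feasible $x$ is a *first-order generalized Nash equilibrium* [3] if

$$\nabla_mf(x)=\sum_{c\in\mathcal C_m:\,g_c(x)=0}\mu_{mc}\nabla_mg_c(x),\qquad\mu_{mc}\ge0,\quad\text{for all }m.\tag{1}$$

It is a *KKT point* if the $\mu_{mc}$ can be chosen independent of $m$. We measure progress with the logarithmic barrier

$$B(x)=f(x)-\lambda\sum_c\log g_c(x).$$

Its gradient is the KKT residual for the common multipliers $\mu_c=\lambda/g_c(x)$, which satisfy $\mu_cg_c=\lambda$. The algorithm never evaluates $B$.

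**2.1 Single-Agent Model-Based Diffusion.** Model-Based Diffusion [4] draws samples from $\mathcal N(x,\sigma^2I)$, weights them by $e^{-J/\lambda}$, and moves toward their weighted mean while $\sigma$ decreases. Yi et al. [5] prove global convergence for costs with a convex core. Fiedler and Borghi [6] prove semi-global, finite-sample convergence at low temperature for nonsmooth costs with a unique minimizer. Both concern a sampler that perturbs all variables together.

**2.2 Related Methods.** Lee et al. [1] bound the gap between joint and per-agent scores under a Lipschitz assumption, and leave finite samples open. Jung et al. [7] combine per-agent sampling with ADMM, without a convergence guarantee. Zeroth-order methods for shared constraints [8,9] use constraint values and dual variables. Safe black-box optimization [10] builds an explicit barrier from constraint values. DMBD sees only whether a sample is feasible and, if so, its cost.

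The link between Gibbs means on a convex body and a central path is due to Bubeck and Eldan [11] and Abernethy and Hazan [12]. Selecting an equilibrium by smoothing goes back to Nash [13]. Our treatment of stale gradients follows the pattern in [14]. What must be shown here is that agents who sample *different* slices of a nonconvex set descend a *common* barrier.

**2.3 Distributed Model-Based Diffusion.** We count steps forward. At step $k$, agent $m$ holds a view $z=\hat x_m^{(k)}$ of the joint plan, with $z_m=x_m^{(k)}$. It draws independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,I)$ and sets

$$\pi_i\propto e^{-J(z_m+\sigma_k\xi_i,\,z_{-m})/\lambda},\qquad\hat\xi=\sum_i\pi_i\xi_i,\qquad x_m^{(k+1)}=x_m^{(k)}+\eta\sigma_k\hat\xi.\tag{2}$$

The weights sum to one, except that all are zero if no sample is feasible. This is the update of [2, Alg. 1], with $\eta$ the fraction of a full step. We repeat a geometric schedule in *sweeps* of length $H$:

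$$\sigma_k=\sigma_+\gamma^{\,k\bmod H},\qquad\sigma_-=\sigma_+\gamma^{H-1},\qquad0<\gamma<1.$$

## 3 Convergence Analysis

We first fix the assumptions and a local model of one agent's samples (Sec. 3.1). We then show that a step descends $B$ in that agent's view (Sec. 3.2). Accounting for simultaneous moves and delay gives Theorem 3.6.

**3.1 Assumptions, Definitions, and Setup.** Write $|\cdot|$ for the Euclidean norm and $\|x\|_\infty=\max_m|x_m|$. Let $X$ be a set of feasible plans.

*3.1.1 The Multi-Agent System.*

**Assumption 1** (Smooth data). *There are $Q,L\ge1$ with $|\mathcal A_c|,|\mathcal C_m|\le Q$ such that, within $\|\cdot\|_\infty$-distance 1 of $X$, each $\varphi\in\{f,g_c\}$ is $C^2$ and satisfies $|\nabla_m\varphi|\le L$ and $\sum_j\|\nabla^2_{mj}\varphi\|\le L$ for all $m$.*

**Assumption 2** (Agentwise independence). *There are $\delta,\kappa\in(0,1]$ and $q\ge1$ such that, for all $x\in X$ and $m$, the set $I_m(x)=\{c\in\mathcal C_m:g_c(x)\le\delta\}$ has at most $q$ elements, and $|\sum_{c\in I_m(x)}y_c\nabla_mg_c(x)|\ge\kappa|y|$ for all $y$.*

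Thus each agent can adjust its few nearly tight clearances separately. Neither assumption requires the coupling to be small.

**Assumption 3** (Latency). *Each block of a view at step $k$ is that block's value at a step in $[\max(0,k-\tau),k]$. Delays may depend on the past, but not on current or future samples.*

**Assumption 4** (Initial condition). *$x^{(0)}\in X$, and all its slacks are at least $\lambda$.*

Throughout Sec. 3, constants such as $C$ depend only on $(L,Q,q,\kappa,\delta,\gamma)$ unless stated otherwise. The small constant $\varepsilon_0$ is chosen last.

**Assumption 5** (Parameters). *Fix a horizon $N$, a failure probability $p\le1/2$, and $R\ge3+\sqrt d+\sqrt{2\log(3nMN/p)}$. With $\varepsilon=\lambda/\sigma_-$ and $\Lambda=\sigma_+/\lambda$,*

$$\varepsilon R\le\varepsilon_0,\qquad\sigma_+^2R^2\le\varepsilon^2\lambda,\qquad\eta(\tau+1)\Lambda R\le\varepsilon_0,\qquad n\ge\Lambda^{2q+11}.$$

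These conditions give $\Lambda\ge1/\varepsilon\ge R/\varepsilon_0$, $\sigma_+R\le\varepsilon^2$ and $\lambda R^2\le\varepsilon^4$. Let $\nu$ be the standard Gaussian measure. Gaussian concentration gives $\nu(|\xi|>R-1)\le p/(3nMN)$.

*3.1.2 The Local Model.*

**Definition 1** (Regular step). *Step $k$ is regular if $x^{(0)},\dots,x^{(k)}$ lie in $X$, all their slacks are at least $s_0\lambda$, and all samples drawn before step $k$ have norm at most $R$. The constant $s_0$ is fixed in Lemma 3.4.*

Samples of norm at most $R$ move a block by at most $\eta\sigma_+R\le\varepsilon_0\lambda/(\tau+1)$. At a regular step, every view is therefore within $\varepsilon_0\lambda$ of $x^{(k)}$. Slacks at any two points within $2\varepsilon_0\lambda$ of $x^{(k)}$ agree to a factor of 2.

Fix a regular step and an agent $m$ with view $z$. Put $\sigma=\sigma_k$, $I=I_m(x^{(k)})$ and $\vartheta=\lambda/\sigma\in[1/\Lambda,\varepsilon]$. For $c\in\mathcal C_m$, define

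$$a_c=\nabla_mg_c(z),\qquad b_c=g_c(z)/\sigma,\qquad\ell_c(\xi)=b_c+\langle a_c,\xi\rangle,$$

and let

$$v=-\nabla_mf(z)/\vartheta,\qquad V(\xi)=\langle v,\xi\rangle,\qquad K=\{\xi:\ell_c(\xi)\ge0\ \forall c\in I\}.$$

Then $0\in K$, and $(a_c)_{c\in I}$ satisfies Asm. 2 with $\kappa/2$. Choose $w$ with $|w|\le C$ and $\langle a_c,w\rangle=1$ for all $c\in I$.

Let $W(\xi)=e^{-[J(z_m+\sigma\xi,z_{-m})-f(z)]/\lambda}$ and $\rho=L\varepsilon^2\vartheta$. For $|\xi|\le R+1$, no constraint outside $I$ is violated, and Taylor's theorem gives

$$e^{V-L\varepsilon^2}\mathbf 1_{K+\rho w}\le W\le e^{V+L\varepsilon^2}\mathbf 1_{K-\rho w}.\tag{3}$$

On this ball, a shift by $\rho w$ changes both $V$ and $|\xi|^2$ by $O(\varepsilon^2)$. Hence, for $W_R=W\mathbf 1_{|\xi|\le R}$ and any $F\ge0$,

$$e^{-C\varepsilon^2}\!\!\int_{K\cap\{|\xi|\le R-1\}}\!\!e^VF(\xi+\rho w)\,d\nu\le\int W_RF\,d\nu\le e^{C\varepsilon^2}\!\int_Ke^VF(\xi-\rho w)\,d\nu.\tag{4}$$

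Finally, let $\Gamma(t)=\nu(K\cap\{V\ge t\})$. Then

$$\Gamma(-1)\ge\vartheta^q/C.\tag{5}$$

To see this, require $0\le\langle a_c,\xi\rangle\le\vartheta/C$ for $c\in I$. The component of $\xi$ in the span of these $a_c$ then contributes at least $-1$ to $V$. Independently, the orthogonal component contributes a nonnegative amount with probability at least $1/2$.

**3.2 Proving Stepwise Descent.** The first lemma identifies the barrier inside the weighted mean.

**Lemma 3.1** (Barrier identity). *Let $P$ be $\mathcal N(v,I)$ conditioned on $K$, let $\bar\xi$ be its mean, and put $t_c=\ell_c(\bar\xi)>0$ for $c\in I$. Then*

$$\bar\xi-v=\sum_{c\in I}\frac{1-\theta_c}{t_c}\,a_c,\qquad0\le\theta_c\le\min(1,4t_c^2/\kappa^2).\tag{6}$$

*Proof.* Let $e^{-\psi}$ be the density of $S=\ell_c(\xi)$ on $[0,\infty)$ under $P$, and put $\mu_c=e^{-\psi(0)}$. The divergence theorem on $K$ gives $\bar\xi-v=\sum_c\mu_ca_c$.

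Choose $y$ with $\langle a_c,y\rangle=1$, orthogonal to the other normals of $K$, and with $|y|\le2/\kappa$. The set $K$ is obtained by sweeping its facet $K_c=K\cap\{\ell_c=0\}$ along $y$. Thus

$$e^{-\psi(s)}\propto\int_{K_c}e^{-|\xi+sy-v|^2/2}\,d\xi.$$

This is $e^{-s^2|y|^2/2}$ times a Laplace transform, which is log-convex, so $\psi''\le4/\kappa^2$. Marginals of log-concave densities are log-concave [15], so $\psi''\ge0$.

Integration by parts gives $\mathbb E\psi'(S)=\mu_c$ and $\mathbb E[S\psi'(S)]=1$. Therefore

$$\theta_c:=1-\mu_ct_c=\operatorname{Cov}(S,\psi'(S))\in[0,\,4\kappa^{-2}\operatorname{Var}S].$$

A nonnegative log-concave variable satisfies $\operatorname{Var}S\le(\mathbb ES)^2$ [16]. Also $\theta_c\le1$, since $\mu_c\ge0$. □

The leading coefficient $1/t_c$ in (6) does not involve $|a_c|$. This is why different agents feel the same barrier.

In the next two lemmas, probabilities are conditional on the past.

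**Lemma 3.2** (Clearance). *Let $c\in\mathcal C_m$. If all samples have norm at most $R$, then $\ell_c(\hat\xi)\ge-\rho$. Moreover, $\mathbb P(\ell_c(\hat\xi)\ge u\vartheta)\ge1/2$ for a constant $u\in(0,1]$ that does not depend on $s_0$.*

*Proof.* For $c\notin I$, we have $\ell_c\ge\delta/(2\sigma)\ge1$ on the ball of radius $R$, and both claims follow. For $c\in I$, the first claim follows from (3).

For the second, fix a large integer $T$ and let

$$S=\{\xi:|\xi|\le R,\ W(\xi)>0,\ \ell_c(\xi)\le\vartheta/(3T)\}.$$

Since $\rho\le\vartheta/(3T)$, the translates $S+j\vartheta w/T$, $j\in[1..T]$, are disjoint. They lie in $K+\rho w$ and in the ball of radius $R+1$. By (3) and $\vartheta R\le1$, these shifts reduce $W$ and the Gaussian density by at most a factor independent of $T$. With the other samples fixed, the same holds for the normalized weight $\pi_1$. Hence

$$T\,\mathbb E[\pi_1\mathbf 1_S(\xi_1)]\le C\,\mathbb E\pi_1\le C/n.$$

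By Markov's inequality, we can fix $T$ so that the samples in $S$ carry more than half the weight with probability at most $1/8$.

Taking $F=e^{-V}$ in (4) and using (3) and (5) gives $\nu(W>0)\ge\vartheta^q/C$. So the probability of having no feasible sample is at most $1/8$. The probability of a sample of norm above $R$ is at most $1/6$. Outside these three events, $\ell_c(\hat\xi)\ge\vartheta/(6T)-\rho\ge\vartheta/(7T)$. □

Let $r_c=\langle a_c,\hat\xi\rangle/b_c$ be the linearized relative change in slack under a full step. Define

$$h(r)=\min(r^2,|r|),\qquad\chi(b)=\min(b,1/b).$$

**Lemma 3.3** (Stepwise descent). *There are a constant $\alpha>0$ and an exceptional event of probability at most $\Lambda^{-4}$ with the following property. If all samples have norm at most $R$, then off that event*

$$\frac{\langle\nabla_mB(z),\hat\xi\rangle}{\vartheta}\le-\alpha\Big(|\nabla_mB(z)|^2+\sum_{c\in\mathcal C_m}h(r_c)\Big)+C\Big(\varepsilon^2+\sum_{c\in\mathcal C_m}\chi(b_c)^2\Big),\tag{7}$$

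*and on that event (7) holds with $C\Lambda R$ added to the right side.*

*Proof.* The left side equals $-V(\hat\xi)-\sum_{c\in\mathcal C_m}r_c$. Since $b_c\ge s_0\vartheta/2$, Lemma 3.2 gives

$$|\nabla_mB(z)|\le C,\qquad|V(\hat\xi)|\le C\Lambda R,\qquad-2\le r_c\le C\Lambda R.\tag{8}$$

This proves the last claim.

Let $\xi^*$ be the projection of $v$ onto $K$, and put $V^*=V(\xi^*)$. The function $D(\xi)=\langle\xi^*-v,\xi-\xi^*\rangle$ is nonnegative on $K$. Evaluating it at $0$ gives $V^*\ge|\xi^*|^2$. Put $T_0=4Q+1$, and let $T_1\ge T_0+3$ be a constant chosen below.

*Case 1: $V^*\ge2T_1$.* Here the samples may estimate $\bar\xi$ badly. We show directly that they reduce the cost.

The sets $K\cap\{V\ge t\}$ are cylinders over the span of $v$ and $(a_c)_{c\in I}$, which has dimension at most $q+1$ and contains $\xi^*$. Work in this span. For $y\in K$ and $0\le s<1$, the map $\xi\mapsto(1-s)\xi+sy$ sends $K$ into $K$. It multiplies Gaussian measure by at least $(1-s)^{q+1}e^{-s|y|^2/2}$. The choices $(y,s)=(0,1-1/t)$ and $(\xi^*,T_1/V^*)$ give

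$$\Gamma(-t)\le t^{q+1}\Gamma(-1)\quad(t\ge1),\qquad\Gamma(T_1-1)\ge2^{-q-1}e^{-T_1/2}\Gamma(-1).\tag{9}$$

Let $F=e^{T_1-2-V}\mathbf 1_{V\ge T_1-2}-(T_0-V)_+$. Then $F\le V-T_0$, and $W_RF$ is bounded by a constant. Applying (4) to the two parts of $F$ gives

$$\int W_RF\,d\nu\ge e^{T_1-3}\big(\Gamma(T_1-1)-1/n\big)-2\int_Ke^V(T_0+1-V)_+\,d\nu.$$

By (9), the last integral is at most $\Gamma(-1)$ times a constant depending only on $q$ and $T_0$. By (9) and (5), we can fix $T_1$ so that the right side is at least $\Gamma(-1)$.

Chebyshev's inequality now gives $\sum_i(W_RF)(\xi_i)>0$, except with probability $C\Lambda^{2q}/n\le\Lambda^{-4}$. Then $V(\hat\xi)\ge4Q+1$. Since $-r_c\le4-|r_c|$, the left side of (7) is at most $-1-\sum_c|r_c|$. Together with (8), this proves (7).

*Case 2: $V^*<2T_1$.* We first show that the samples are accurate. By (6),

$$|\bar\xi-\xi^*|^2+D(\bar\xi)=\langle\bar\xi-v,\bar\xi-\xi^*\rangle=\sum_{c\in I}(1-\theta_c)\frac{t_c-\ell_c(\xi^*)}{t_c}\le q.$$

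Thus $|\bar\xi|\le C$. Equation (6) and independence also give $\theta_c/t_c\le C\chi(t_c)$ and $1/t_c\le C/\vartheta$.

Write $V=V^*+\langle\xi^*,\xi-\xi^*\rangle-D(\xi)$. This shows that $V\le C+\langle\xi^*,\xi\rangle$ on $K-\rho w$. It also shows that $\mathbb E_P|V|\le C$, because a unit Gaussian conditioned on a convex set has covariance at most the identity [17].

Let $F$ be any of $1$, $V_+$, $V_-$, or $(\ell_c+\rho)_+/t_c$ with $c\in I$. The preceding bounds give $\mathbb E_PF\le C$ and $\int_{K-\rho w}e^{2V}F^2d\nu\le C\Lambda^2$. A shift by $\pm\rho w$ changes $F$ by $O(\varepsilon^2)$. With $Z=\int_Ke^Vd\nu\ge\vartheta^q/C$, equation (4) and Cauchy–Schwarz yield

$$\Big|\int W_RF\,d\nu-Z\,\mathbb E_PF\Big|\le C\varepsilon^2Z+C\Lambda n^{-1/2}\le C\varepsilon^2Z.$$

By Chebyshev's inequality, the sample means of all these $W_RF$ are within $\varepsilon^2Z$ of their expectations, except with probability $C\Lambda^{2q+6}/n\le\Lambda^{-4}$. Put $\bar r_c=t_c/b_c-1$. Taking ratios gives

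$$|V(\hat\xi)-V(\bar\xi)|\le C\varepsilon^2,\qquad|r_c-\bar r_c|\le C\varepsilon^2(1+|\bar r_c|)\quad(c\in I).\tag{10}$$

For $c\notin I$, we have $|r_c|\le C\sigma R\le C\varepsilon^2$.

Next we compute the descent. Pairing (6) with $\bar\xi$ gives

$$-V(\bar\xi)-\sum_{c\in I}\bar r_c=-|\bar\xi|^2-\sum_{c\in I}\frac{\bar r_c^2}{1+\bar r_c}+\sum_{c\in I}\frac{\theta_c}{t_c}(b_c-t_c).$$

A term of the last sum is positive only if $t_c<b_c$. In that case $b_c-t_c\le L|\bar\xi|\le C$, which implies $\chi(t_c)\le C\chi(b_c)$. The last sum is therefore at most $|\bar\xi|^2+C\sum_c\chi(b_c)^2$.

We have $\bar r^2/(1+\bar r)\ge h(\bar r)/2$ and $|\bar r|\le1+h(\bar r)$. So (10) bounds the left side of (7) by

$$-\tfrac14\sum_{c\in I}h(\bar r_c)+C\varepsilon^2+C\sum_c\chi(b_c)^2.$$

It remains to control the two negative terms of (7) by $\sum_Ih(\bar r_c)$. Equation (10) gives $h(r_c)\le2h(\bar r_c)+C\varepsilon^2$ for $c\in I$. Equation (6) gives

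$$\nabla_mB(z)=-\sum_{c\in I}\frac{\vartheta}{b_c}\,\frac{\bar r_c}{1+\bar r_c}\,a_c+O(\varepsilon).$$

If every $|\bar r_c|\le1/2$, this yields $|\nabla_mB(z)|^2\le C\sum_Ih(\bar r_c)+C\varepsilon^2$. Otherwise the same bound follows from (8). □

**3.3 Bounding the Delayed Dynamics.** Agents with stale views might claim the same free space. We first rule this out.

**Lemma 3.4** (Feasibility). *Let $s_0=e^{-8Q}u/8$. With probability at least $1-2p/3$, all samples have norm at most $R$, and all slacks of $x^{(k)}$ are at least $s_0\lambda$ whenever $k\le N$ and $x^{(0)},\dots,x^{(k-1)}\in X$.*

*Proof.* The claim about samples fails with probability at most $p/3$.

Fix $c$ and one agent in $\mathcal A_c$. At a regular step, let $Y_k$ indicate that $\ell_c(\hat\xi)\ge u\vartheta$ for this agent. At other steps put $Y_k=1$. Let $T=\lceil1/\eta\rceil\ge R^2/\varepsilon_0^2$. By Lemma 3.2 and the Azuma–Hoeffding inequality, $T$ consecutive steps contain at least $T/4$ successes, except with probability $e^{-T/8}$. There are at most $QMN$ pairs of a constraint and a window, so the total failure probability is at most $p/3$.

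At a regular step, each agent in $\mathcal A_c$ changes the linearized slack by $\eta\sigma\ell_c(\hat\xi)-\eta g_c(z)$. The total linearization error is at most $C\lambda\eta\sigma_+R$. Hence

$$g_c(x^{(k+1)})\ge(1-2Q\eta)\,g_c(x^{(k)})+\eta\lambda(uY_k-C\varepsilon^2).$$

Proceed by induction on $k$, unrolling this inequality for $T$ steps, or back to step 0 if $k<T$. Since $(1-2Q\eta)^T\ge e^{-8Q}$, we obtain $g_c(x^{(k)})\ge(e^{-8Q}u/4-C\varepsilon^2)\lambda\ge s_0\lambda$. □

**Lemma 3.5** (Barrier descent under delay). *With probability at least $1-p$, the conclusions of Lemma 3.4 hold and, for every $N'\le N$ with $x^{(0)},\dots,x^{(N'-1)}\in X$,*

$$\begin{aligned}B(x^{(N')})+\frac{\alpha\eta\lambda}{2}\sum_{k<N'}|\nabla B(x^{(k)})|^2\le{}&B(x^{(0)})+C\varepsilon^4+C\eta\lambda MN\varepsilon^2\\&+C\eta\lambda\sum_{k<N'}\sum_c\chi\big(g_c(x^{(k)})/\sigma_k\big)^2.\end{aligned}\tag{11}$$

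*Proof.* Let $Y$ count the exceptional events of Lemma 3.3 over all agents and regular steps. Then $\mathbb Ee^Y\le\exp(2MN\Lambda^{-4})$, so $Y\le2MN\Lambda^{-4}+\log(3/p)$ with probability at least $1-p/3$. In that case

$$\eta\lambda\Lambda R\,Y\le C\eta\lambda MN\varepsilon^2+C\varepsilon^4.\tag{12}$$

Work on this event and that of Lemma 3.4, so that all steps $k<N'$ are regular.

Write $\Delta_j^{(l)}=x_j^{(l+1)}-x_j^{(l)}$, and let $r_{jc}^{(l)}$ be agent $j$'s value of $r_c$ at step $l$. Suppose that $\|y-x^{(k)}\|_\infty\le\varepsilon_0\lambda$ and $k-\tau\le l\le k$. Comparing $y$ with agent $j$'s view at step $l$ gives

$$\frac{|\langle\nabla_jg_c(y),\Delta_j^{(l)}\rangle|}{g_c(y)}\le C\eta\big(|r_{jc}^{(l)}|+\varepsilon^2\big).\tag{13}$$

At such $y$, the Hessian of $B$ is $\lambda\sum_c\nabla g_c\nabla g_c^\top/g_c^2$ plus a matrix whose block row sums are at most $C$.

Now take $y$ on the segment $[x^{(k)},x^{(k+1)}]$ and $z=\hat x_m^{(k)}$. Each block of $y-z$ is a combination of the $\Delta_j^{(l)}$, $k-\tau\le l\le k$, with coefficients in $[0,1]$. Put

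$$S_c^{(k)}=\eta\sum_{j\in\mathcal A_c}\ \sum_{l=\max(0,k-\tau)}^k\big(|r_{jc}^{(l)}|+\varepsilon^2\big).$$

Integrating the Hessian from $z$ to $y$ and using (13), we find

$$\begin{aligned}|\nabla_mB(y)-\nabla_mB(z)|&\le C\sum_{c\in\mathcal C_m}S_c^{(k)}+C\lambda,\\\frac{|\langle\nabla_mB(y)-\nabla_mB(z),\Delta_m^{(k)}\rangle|}{\eta\lambda}&\le C\sum_{c\in\mathcal C_m}\big(|r_{mc}^{(k)}|+\varepsilon^2\big)S_c^{(k)}+C\varepsilon^2.\end{aligned}$$

Sum the square of the first bound, and the second bound itself, over $m$ and $k<N'$. By Cauchy–Schwarz, both totals are at most

$$C\eta(\tau+1)\sum_{k,m,c}(r_{mc}^{(k)})^2+CMN\varepsilon^2\le C\varepsilon_0\sum_{k,m,c}h(r_{mc}^{(k)})+CMN\varepsilon^2,\tag{14}$$

where the last step uses (8) and Asm. 5.

Finally, $B(x^{(k+1)})-B(x^{(k)})$ is the average over the segment of $\sum_m\langle\nabla_mB(y),\Delta_m^{(k)}\rangle$. Replace $y$ by each agent's view, apply (7) multiplied by $\eta\lambda$, and sum over $k$. Use

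$$|\nabla_mB(z)|^2\ge\tfrac12|\nabla_mB(x^{(k)})|^2-|\nabla_mB(x^{(k)})-\nabla_mB(z)|^2$$

and $\chi(b_c)\le2\chi(g_c(x^{(k)})/\sigma_k)$. For small $\varepsilon_0$, the terms $-\alpha h(r_c)$ absorb the $h$-terms in (14). Adding (12) gives (11). □

The last term of (11) is significant only when a slack is comparable to the current noise level. A geometric sweep passes each level once, which keeps its average small. It can be absorbed altogether when few constraints are nearly active yet nearly unloaded.

**Definition 2** (Complementarity margin). *The problem has margin $\beta\in(0,1]$ if, for every $\lambda>0$ and strictly feasible $x\in X$, at most $|\nabla B(x)|^2/\beta^2$ constraints satisfy $\lambda/\beta<g_c(x)<\beta$.*

A positive margin exists if $X$ is compact and every KKT point in $X$ is *strictly complementary*, meaning that all its active constraints have positive multipliers. Indeed, suppose the definition fails along $\beta_i\to0$. Along a subsequence, the violating points converge to some $\bar x\in X$, while $\lambda\to0$, $\nabla B\to0$, and one fixed $c$ has $g_c\to0$ and $\lambda/g_c\to0$. By Asm. 2, all the multipliers $\lambda/g_{c'}$ converge. So $\bar x$ is a KKT point at which $c$ is active with multiplier zero, a contradiction.

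**Theorem 3.6** (DMBD as an interior-point method). *Under Asms. 1–5, the following holds with probability at least $1-p$. For every $N'\le N$ with $x^{(0)},\dots,x^{(N'-1)}\in X$, the plan $x^{(N')}$ is strictly feasible and*

$$B(x^{(N')})+\frac{\alpha\eta\lambda}{4}\sum_{k<N'}|\nabla B(x^{(k)})|^2\le B(x^{(0)})+C\eta\lambda MN\mathcal E+CM\varepsilon^4,\tag{15}$$

*where $\mathcal E=\varepsilon^2+1/H$. There is a constant $C_1$ such that, if the problem has margin $\beta$ and $H\ge C_1/\beta^2$, one may take $\mathcal E=\varepsilon^2/\beta^2$.*

*Proof.* Within one sweep, each block moves by at most $\eta\sigma_+R/(1-\gamma)\le\varepsilon_0\lambda/(1-\gamma)$. Each slack therefore varies by at most a factor of 2. Summing two geometric series shows that, for each $c$,

$$\sum_{k\text{ in one sweep}}\chi\big(g_c(x^{(k)})/\sigma_k\big)^2\le C.\tag{16}$$

The double sum in (11) is thus at most $CM(N/H+1)$. Since $\eta\lambda\le\varepsilon^4$, this proves the first claim.

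Now assume margin $\beta$, and fix a constraint and a complete sweep. If $g_c\notin(\lambda/\beta,\beta)$ at some step of the sweep, then $\chi\le2\varepsilon/\beta$ throughout it. Otherwise Def. 2 counts $c$ at all $H$ steps, and we charge $C/H$ of (16) to each. Allowing for one incomplete sweep, the double sum is at most

$$\frac{CMN\varepsilon^2}{\beta^2}+\frac{C}{H\beta^2}\sum_{k<N'}|\nabla B(x^{(k)})|^2+CM.$$

For large $C_1$, the left side of (11) absorbs the middle term. □

When $X$ contains a sublevel set, the iterates never leave it.

**Corollary 3.6.1** (Complexity). *Let Asms. 1–3 hold. Suppose that, for some $\zeta\in(0,1]$:*

- *$X$ contains every feasible plan with $f\le f(x^{(0)})+M\zeta$;*
- *on $X$, $f\ge f(x^{(0)})-M/\zeta$ and all slacks are at most $1/\zeta$;*
- *all slacks of $x^{(0)}$ are at least $\zeta$.*

*Constants may now depend on $\zeta$. Given $\varepsilon$, $H$ and $p\le1/2$, set*

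$$\Lambda=\frac{\gamma^{1-H}}{\varepsilon},\qquad R=C\sqrt{d+\log\frac{\Lambda M(\tau+1)}{p}},\qquad n=\lceil\Lambda^{2q+11}\rceil,$$

$$\lambda=\frac{\varepsilon^2}{\Lambda^2R^2},\qquad\sigma_+=\Lambda\lambda,\qquad\eta=\frac{\varepsilon_0}{(\tau+1)\Lambda R}.$$

*Assume $\varepsilon R\le\varepsilon_0$ and $\mathcal E\le2$. For a horizon $N=O\big((\tau+1)\Lambda^3R^3/(\varepsilon^2\mathcal E)\big)$, with probability at least $1-p$, every iterate is strictly feasible and*

$$\frac1{MN}\sum_{k<N}|\nabla B(x^{(k)})|^2\le C\mathcal E.$$

*In particular, the residual can always be made arbitrarily small. With a fixed margin $\beta$ and $H=\lceil C_1/\beta^2\rceil$, the RMS residual per agent is $O(\varepsilon)$ after $O((\tau+1)R^3\varepsilon^{-7})$ steps, each using $O(\varepsilon^{-2q-11})$ samples per agent.*

*Proof.* Take $N=\lceil\zeta/(4C\eta\lambda\mathcal E)\rceil$, with $C$ from (15). Asms. 4 and 5 hold, and (15) gives $B(x^{(N')})\le B(x^{(0)})+M\zeta/2$. The slacks of $x^{(N')}$ are at most $2/\zeta$, so

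$$f(x^{(N')})\le f(x^{(0)})+M\zeta/2+2QM\lambda\log(2/\zeta)\le f(x^{(0)})+M\zeta.$$

By induction, all iterates lie in $X$. Then $B(x^{(0)})-B(x^{(N)})\le CM$, and dividing (15) by $\eta\lambda MN$ gives the bound. Taking $H=\lceil1/\varepsilon\rceil$ with $\varepsilon\to0$ sends both $\varepsilon R$ and $\mathcal E$ to zero. The last statement follows by substitution. □

If $f$ is convex and each $g_c$ is concave, the guarantee is global. Convexity of the Lagrangian gives $f(x)-f(x^\star)\le|\nabla B(x)|\,|x-x^\star|+QM\lambda$ for any minimizer $x^\star$.

**3.4 Theory limitations.** For nonconvex problems we prove stationarity only. The noise is small, so the analysis does not cover the early exploratory phase of diffusion. The step size uses the delay bound, and the collision penalty is infinite. The cost is exponential in $H$, so without a margin our bound is exponential in the inverse squared residual. With a margin, the constants grow exponentially in $1/\beta^2$. We have not optimized constants or exponents, and they are not tuning advice.

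## 4 Sharpness of the Conditions

We now replace $\hat\xi$ in (2) by its infinite-sample limit $\int\xi W\,d\nu/\int W\,d\nu$. A *rest point* is a feasible plan at which this vector vanishes for every agent. Rest points depend on $(\lambda,\sigma)$ but not on the step size or delays. The failures below therefore come neither from sampling error nor from latency.

**4.1 Annealing the Noise Faster than the Temperature.** Call $|\nabla_mg_c|$ the *authority* of agent $m$ over constraint $c$.

**Theorem 4.1** (The most agile agent yields). *Let $f$ and the $g_c$ be $C^2$, with $\nabla^2f$ bounded. Consider a sequence of rest points with $\lambda\le1$ and $\sigma/\lambda\to0$ that converges to $\bar x$. Suppose that, for each $m$, the vectors $a_{mc}=\nabla_mg_c(\bar x)$ of the active $c\in\mathcal C_m$ are linearly independent. Then $\bar x$ satisfies (1), and*

$$\mu_{mc}=0\quad\text{whenever}\quad|a_{mc}|<\max_{j\in\mathcal A_c}|a_{jc}|.$$

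*Proof.* Put $\omega=\sigma/\lambda\ge\sigma$. Fix an agent $m$. At a rest point $x$ of the sequence, let $K$ now be the exact set of feasible $\xi$, and let

$$U(\xi)=\exp\big(-|\xi|^2/2-[f(x_m+\sigma\xi,x_{-m})-f(x)]/\lambda\big).$$

Then $\log U=-|\xi|^2/2+o(1)(1+|\xi|^2)$ uniformly in $\xi$.

On the ball $|\xi|\le2\sigma^{-1/2}$, only constraints active at $\bar x$ matter, and the $\xi$-gradient of $g_c/\sigma$ is $a_{mc}+o(1)$. Choose $w$ with $\langle a_{mc},w\rangle=1$ for these $c$. For $\xi_0\in K$ with $|\xi_0|\le\sigma^{-1/2}/2$, a ball of fixed small radius around $\xi_0+w$ lies in $K$. If $\xi_0\in\partial K$, the corresponding ball around $\xi_0-w$ misses $K$. Taking $\xi_0=0$ shows that $Z=\int_KU$ is bounded away from zero. It is also bounded above.

We have $\nabla U=-(\xi+\omega\nabla_mf)U$, and $\int_K\xi U=0$ at a rest point. Apply the divergence theorem with a smooth cutoff between radii $\sigma^{-1/2}$ and $2\sigma^{-1/2}$. The cutoff error is $O(e^{-1/(4\sigma)})=o(\omega)$, so

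$$\nabla_mf(\bar x)+o(1)=\sum_c\frac{A_{mc}}{\omega Z}\Big(\frac{a_{mc}}{|a_{mc}|}+o(1)\Big),$$

where $A_{mc}$ is the area of face $c$ weighted by $U$ and the cutoff. By independence, the coefficients converge. This proves (1) and shows that $A_{mc}=O(\omega)$.

Let $D$ be the distance from $0$ to $\partial K$, and let $D_0=\sqrt{2\log(1/\omega)}$. We claim that $D\ge(1-o(1))D_0$. This is clear if $D\ge\sigma^{-1/2}/2$. Otherwise, let $\xi_0$ be a nearest boundary point. Every segment parallel to $w$ joining the two balls above crosses $\partial K$. So $\partial K$ has area bounded below within a bounded distance of $\xi_0$. Hence

$$C\omega\ge\sum_cA_{mc}\ge C^{-1}e^{-(1/2+o(1))(D+C)^2},$$

which proves the claim.

Now suppose $|a_{jc}|>|a_{mc}|$. The claim for agent $j$ gives $g_c(x)/\sigma\ge(|a_{jc}|-o(1))D_0$. Agent $m$'s face $c$ therefore lies at distance at least $(|a_{jc}|/|a_{mc}|-o(1))D_0$ from the origin. That face is part of a Lipschitz graph, so its area within radius $t$ is $O(t^{d_m-1})$. It follows that

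$$A_{mc}\le\omega^{|a_{jc}|^2/|a_{mc}|^2-o(1)}=o(\omega),$$

and so $\mu_{mc}=0$. □

Under the independence hypothesis, the multipliers in (1) are unique. A KKT point with a positive multiplier on a constraint whose participants have unequal authority is therefore never such a limit. The effect is caused by distribution: for $M=1$, the theorem says that the limit is a KKT point.

**4.2 The Exact Threshold.** Consider two scalar agents with

$$f(x)=\tfrac12(x_1+1)^2+\tfrac12(x_2+2)^2,\qquad g(x)=x_1+2x_2.\tag{17}$$

The optimum is $x^\star=0$, with multiplier 1 and cost $5/2$. Corollary 3.6.1 applies to this problem, with a positive margin, from any strictly feasible start.

**Proposition 4.2** (Threshold). *For fixed $\lambda,\sigma>0$, problem (17) has a unique rest point $x(\lambda,\sigma)$. Infinite-sample DMBD converges to it from every start, for every $\eta\in(0,1]$ and all bounded delays. As $\sigma\to0$ with $\lambda\le1$,*

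$$x(\lambda,\sigma)\to x^\star\iff\lambda/\sigma\to0.$$

*If $\lambda/\sigma\to\infty$, the limit is $(-1,\tfrac12)$, with cost $25/8$.*

*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The mean of a standard normal conditioned to exceed $z$ is $G(z)=\phi(z)/(1-\Phi(z))$. The function $G(z)-z$ decreases from $\infty$ to $0$, and $G'=G\,(G-z)$ increases strictly from $0$ to $1$ [18]. Define $\Psi$ by $\Psi(G(z)-z)=G'(z)$. Then $\Psi$ decreases strictly from $1$ to $0$ on $(0,\infty)$, and $\Psi(t)\sim t\phi(t)$ as $t\to\infty$.

Put $(a_1,a_2)=(1,2)$, $s=g(x)$, $\mu_m=1+x_m/a_m$ and $\varsigma^{-2}=\sigma^{-2}+\lambda^{-1}$. Agent $m$'s weighted samples follow a truncated Gaussian with scale $\varsigma$. Their mean equals $x_m$ exactly when $G(z)=a_m\mu_m\varsigma/\lambda$ and $G(z)-z=s/(a_m\varsigma)$ for some $z$. Equivalently, $s>0$ and

$$\mu_m=\frac\lambda s\,\Psi\Big(\frac{s}{a_m\varsigma}\Big).\tag{18}$$

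Substitute this into $s+5=\mu_1+4\mu_2$. The right side decreases from $\infty$ to $0$, so there is a unique root $s$, and $s\to0$ as $\sigma\to0$.

Let $t=s/\varsigma$. Then $x\to0$ if and only if $\mu_1/\mu_2=\Psi(t)/\Psi(t/2)\to1$. This ratio is continuous and below 1, and it tends to 1 at zero and to 0 at infinity. The condition is therefore $t\to0$. Moreover,

$$\sqrt{\lambda^2/\sigma^2+\lambda}=\frac\lambda\varsigma=\frac{(5+s)\,t}{\Psi(t)+4\Psi(t/2)}.$$

Thus $t\to0$ exactly when $\lambda/\sigma\to0$. If $\lambda/\sigma\to\infty$, then $t\to\infty$ and $(\mu_1,\mu_2)\to(0,5/4)$, which gives the stated limit.

For the dynamics, use coordinates $(x_1,-2x_2)$. Each agent averages a Gaussian truncated at the other's coordinate. Its center is affine in the agent's own coordinate, with slope $\varsigma^2/\sigma^2<1$. The derivatives of the mean in the center and in the truncation point are $1-G'$ and $G'$. So the update has positive partial derivatives whose sum is below 1. By compactness, it contracts each max-norm ball around the rest point. The largest error over $\tau+1$ consecutive steps then shrinks by a fixed factor every $\tau+1$ steps. □

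**4.3 Joint Independence Is Not Enough.** Consider three scalar agents with

$$f(x)=\tfrac12\big[(x_1-1)^2+(x_2-1)^2+x_3^2\big],\qquad x_3-x_1\ge0,\quad x_3-x_2\ge0.$$

The full constraint gradients are independent, but Asm. 2 fails for agent 3. The optimum is $(\tfrac23,\tfrac23,\tfrac23)$.

**Proposition 4.3** (Hidden constraint). *For all $\lambda\in(0,1]$ and $\sigma>0$, this problem has a rest point with $x_1=x_2$. It tends to $(\tfrac12,\tfrac12,\tfrac12)$ as $\sigma\to0$, whatever the ratio $\lambda/\sigma$.*

*Proof.* When $x_1=x_2$, each agent samples on a single half-line. With $s=x_3-x_1$, the calculation behind (18) gives $1-x_1=x_3=(\lambda/s)\Psi(s/\varsigma)$. The equation $s+1=2(\lambda/s)\Psi(s/\varsigma)$ has a unique positive root, which tends to zero with $\sigma$. Since $x_1+x_3=1$, the claim follows. □

## 5 Conclusion

At low temperature, the clearance between agents carries the multiplier information that DMBD does not transmit. Under agentwise independence and the parameter conditions above, this gives feasibility and approximate joint stationarity for smooth nonconvex problems, at any coupling strength and any bounded delay. If the noise is annealed at fixed temperature, the rest points instead place each conflict on its most agile participants. For problems with active shared constraints, these results argue for lowering the temperature faster than the noise.
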